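\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\fr}[1]{\|#1\|_{\mathrm F}}
\newcommand{\trn}[1]{\|#1\|_{\mathrm{tr}}}
\newcommand{\av}[1]{\big\langle #1\big\rangle}
\allowdisplaybreaks

\title{Near-tight limits on classical feed-forward\\ in single-copy quantum measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mid-circuit measurements and feed-forward let a small quantum circuit draw on unlimited classical computation. We bound how much this helps in measuring a mixed state. Our device measures one $n$-qubit copy at a time and keeps no memory between copies. It may apply arbitrary operations and report arbitrarily many outcomes, but it reads only $B$ control bits per copy, each of which may depend on everything seen so far. We show that distinguishing a known random rank-$r$ state from the maximally mixed state takes $\widetilde\Theta(r/\sqrt B)$ copies for $\mathrm{poly}(n)\le B\le r^2$. For $4\le r\le d=2^n$ and $B\ge r\,\mathrm{polylog}(d/\gamma)$, tomography of rank-$r$ states to small infidelity $\gamma$ takes
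\[
\widetilde\Theta\!\left(\frac{dr^2}{\gamma\,\min\{1,\ \gamma+B/r^2\}}\right)
\]
copies. Both rates also hold when $B$ is the size of the longest branch of a dynamic circuit. The main tool is an inequality for the probability of any event, valid simultaneously for all feed-forward strategies.
\end{abstract}

\section{Introduction}
An $n$-qubit state is a density matrix $\rho$ of dimension $d=2^n$ and rank $r\le d$. Quantum state tomography (QST) estimates this matrix from measurements on $T$ independent copies. We consider single-copy measurements, and we quantify accuracy by the fidelity $F(\rho,\sigma)=\trn{\sqrt\rho\sqrt\sigma}^2$.

\begin{definition}[$(r,\gamma)$-QST]
A protocol performs $(r,\gamma)$-QST if, for every state $\rho$ of rank at most $r$, it outputs a state $\hat\rho$ with
\[
\Pr\big(F(\rho,\hat\rho)\ge1-\gamma\big)\ge 2/3 .
\]
\end{definition}

In trace norm, very simple measurements are optimal. The single-copy sample complexity at error $\epsilon$ is $\Theta(dr^2/\epsilon^2)$, with or without adaptivity \cite{haah,guta,chen,nayak}. Cho and Kim \cite{cho} reached this rate with nonadaptive Clifford circuits of depth $\mathcal O(\log n)$, up to a constant at full rank and up to a logarithm at lower rank. Zhao \cite{zhao} removed the logarithm. Both works assume that $n$ admits a suitable block size.

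In fidelity, these protocols use $\mathcal O(dr^2/\gamma^2)$ samples, and no nonadaptive protocol does substantially better for mixed states \cite{haah}. Adaptive protocols need only $\widetilde{\mathcal O}(dr^2/\gamma)$ samples \cite{chen,flammia}. They estimate the dominant eigenvectors and then measure in directions orthogonal to them, so that small eigenvalues are not masked by large ones. Such a measurement depends on a generic subspace of $\mathbb C^d$, and its direct implementation is exponentially large.

Feed-forward is the natural candidate for avoiding this cost. One measures part of the copy and lets a classical computer decide what to do with the rest. Each run is short, although the tree of all possible runs may have exponentially many adjustable parameters. For pure states this works very well. Single-qubit measurements with feed-forward distinguish any two orthogonal pure states \cite{walgate}, saturate the quantum Cram\'er--Rao bound of a one-parameter pure family \cite{zzj}, and certify any pure state \cite{gho}. The same freedom defeats the usual lower bounds on measurement complexity, which rest on light cones \cite{du} or on counting the available measurements \cite{lowe}.

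\subsection{Contributions}
We determine, up to logarithmic factors, how much feed-forward can achieve in two tasks on mixed states. Related work is reviewed in Appendix~\ref{app:related}.

Our lower bounds charge only for the number $B$ of classical bits that enter the apparatus while it holds one copy. The apparatus is reset between copies. Gates, ancillas, outcomes and classical computation are free. Theorem~\ref{thm:main} bounds how differently any event can behave under a random rank-$r$ state and under $I/d$, even if the controller knows the state. The bound depends on $B/r^2$, up to a factor $\mathrm{poly}(n)$.

We draw two consequences. Theorem~\ref{thm:disc} determines the number of copies needed to tell these two states apart. Theorems~\ref{thm:lower} and \ref{thm:upper} determine the tradeoff between control bits and samples in $(r,\gamma)$-QST for $r\ge4$. Adaptivity gains at most a constant factor while $B\le\gamma r^2/n^{10}$, and its full benefit is available at $B=\widetilde{\mathcal O}(r^2)$.

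The difficulty is that a single outcome orthogonal to a rank-$r$ state costs only about $r$ bits. An argument that examines one branch at a time therefore stops at $B\approx r$. An argument that counts strategies fails as well, because they can be doubly exponentially many. We instead use a matrix martingale to distribute the effect of an event over the branches, so that each branch carries a share of small operator norm that lies near low-dimensional subspaces. Gaussian isoperimetry can then be applied branch by branch.

\section{Preliminaries}
We write $\op{\cdot}$, $\fr{\cdot}$ and $\trn{\cdot}$ for the operator, Frobenius and trace norms, and $\log$ for the logarithm to base two. The letters $c,C$ denote positive absolute constants that may change between lines. Throughout, $n$ exceeds an absolute constant. We put $\Lambda=\log(d/\gamma)$. A tilde hides powers of $\Lambda$, or powers of $n$ when there is no $\gamma$. A scalar added to a matrix multiplies the identity.

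A \emph{Gaussian $d\times r$ matrix} $W$ has independent centered complex Gaussian entries with $\E|W_{ij}|^2=1/r$, so that $\E WW^\dagger=I$. The \emph{random rank-$r$ state} is
\[
\rho_W=WW^\dagger/\fr{W}^2 .
\]
Equivalently, it is the marginal of a Haar-random pure state on $\mathbb C^d\otimes\mathbb C^r$.

We use three standard properties of fidelity. First, $1-F(\rho,\sigma)\le\trn{\rho-\sigma}$. Second, $\sqrt{1-F}$ is a metric \cite{gln}. Third, $\sqrt F$ is the minimum over measurements of $\sum_i\sqrt{a_ib_i}$, where $a$ and $b$ are the two outcome distributions, and an orthonormal basis of $\operatorname{supp}(\rho+\sigma)$ attains the minimum \cite{fuchs}.

\section{Measurement model}\label{sec:model}
\begin{definition}[$B$-bit device]
A $B$-bit device receives one copy and applies $B+1$ quantum instruments in sequence, each with finitely many outcomes. It reports every outcome, and it reads one control bit between consecutive instruments. Each instrument is an arbitrary fixed function of the \emph{record}, that is, of the outcomes and control bits so far on this copy. A \emph{strategy} is a function that chooses each control bit from the record.
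\end{definition}

In a protocol, a random seed independent of the state selects one device for each copy. A classical controller chooses the strategy for each copy from the seed and all earlier records. The controller has unlimited time and memory. The devices carry nothing from one copy to the next. Nonadaptive protocols are the case $B=0$.

Two circuit models reduce to this one.
\begin{itemize}
\item[(i)] A \emph{dynamic circuit of size $s$} performs at most $s$ operations on each branch, using ancillas in $|0\rangle$. An operation is an arbitrary two-qubit gate or a single-qubit measurement, chosen by any function of the earlier outcomes. Rounding every gate to precision $1/(100sT)$ changes the success probability of a $T$-copy protocol by at most $1/50$. Each operation can then be named with $\mathcal O(\log(nsT))$ bits, so $B=\mathcal O(s\log(nsT))$.
\item[(ii)] Consider an adaptive Clifford circuit of any size with at most $t$ $\mathsf T$ gates per branch. It can be simulated by at most $n+t$ adaptively chosen Pauli measurements on the input and $t$ magic states \cite{bss,yjs}. Hence $B=2(n+t)^2$ suffices.
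\end{itemize}
We prove the sample lower bounds for success probability $3/5$, so they survive the rounding in (i).

\section{Sample complexity analyses}
We first state the inequality behind our lower bounds. We then apply it to discrimination and to QST.

\begin{theorem}[Feed-forward inequality]\label{thm:main}
Fix a $B$-bit device and $1\le r\le d$, and let $W$ be a Gaussian $d\times r$ matrix. There is a random variable $\beta=\beta(W)\ge0$ with
\[
\E\beta\le Cn^{10}(B+1)/r^2
\]
such that the following holds for every strategy and every set of complete records, both of which may depend on $W$. If the set has probability $p$ on input $I/d$ and probability $q$ on input $\rho_W$, then
\begin{equation}\label{eq:main}
|\sqrt q-\sqrt p\,|\le(p\beta)^{1/4}+\sqrt\beta .
\end{equation}
\end{theorem}

\begin{proof}[Proof sketch]
Let $M$ be the effect of the set, and let $\omega$ be the record on input $I/d$. For a parameter $\eta$ we construct matrices $Y_\omega\succeq0$ such that $\E Y_\omega$ is nearly proportional to $M/d$ and $\op{Y_\omega}=\widetilde{\mathcal O}(\eta)$. Moreover, $Y_\omega$ is built from vectors that lie, on average, near subspaces of dimension about $1/\eta$. These subspaces are determined by $\omega$, whatever the strategy.

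A typical Gaussian matrix changes the lengths of such vectors by a relative amount $\widetilde{\mathcal O}((r\eta)^{-1/2})$. The controller can steer towards records for which $W$ is atypical. With $B$ bits, however, $W$ stays within Frobenius distance $\mathcal O(\sqrt{(B+1)/r})$ of a typical matrix. This gives
\[
|\sqrt q-\sqrt p\,|\le\widetilde{\mathcal O}\Big(\sqrt{p/(r\eta)}+\sqrt{\eta(B+1)/r}\Big),
\]
and we optimize over $\eta$. Appendices~\ref{app:mart} and \ref{app:main} contain the proof.
\end{proof}

We have not optimized the power of $n$. Apart from such factors, Eq.~\eqref{eq:main} is tight at both of its ends. For $q=0$ it gives $p=\mathcal O(\beta)$. To match this when $r\le d/2$, measure qubits until a subspace of dimension $m\in[2r,4r)$ remains, and test $h\le r$ orthonormal vectors in its intersection with $\ker\rho_W$. This circuit has size $\mathcal O(n+hr)$, and some test succeeds with probabilities $q=0$ and $p=h/m$. For constant $p$, the matching circuit is the one in the next theorem.

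\begin{theorem}[Discrimination]\label{thm:disc}
Suppose that the $T$ copies are all $\rho_W$ or all $I/d$, with equal prior probabilities. The controller knows $W$, while the devices are chosen independently of $W$. Success probabilities are averaged over $W$.
\begin{itemize}
\item[(a)] With $B$-bit devices, success probability $3/5$ requires $T\ge c\,r/(n^5\sqrt{B+1})$.
\item[(b)] For every power of two $m\in[2,r]$, dynamic circuits of size $\mathcal O(n+m^2)$ succeed with probability $9/10$ using $T=\mathcal O(r/m)$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof sketch]
Applying Eq.~\eqref{eq:main} to the level sets of the likelihood ratio bounds the squared Hellinger distance per copy by $\mathcal O(\sqrt\beta)$. For (b), measure all but $\log m$ qubits. The remaining state has trace distance of order $\sqrt{m/r}$ from the maximally mixed state, and $\mathcal O(m^2)$ gates suffice to detect this. See Appendix~\ref{app:disc}.
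\end{proof}

We now turn to QST, where the controller has to learn the state from the data.

\begin{theorem}[QST lower bound]\label{thm:lower}
Let $4\le r\le d$ and $0<\gamma\le1/64$. Every protocol for $(r,\gamma)$-QST with $B$-bit devices, even with success probability $3/5$, satisfies
\[
T\ge\frac{c\,dr^2}{\gamma\,\min\{1,\ \gamma+n^{10}B/r^2\}} .
\]
If $B\le r$, it satisfies $T\ge c\,dr^2/\gamma^2$.
\end{theorem}

\begin{proof}[Proof sketch]
Take $\rho\propto WW^\dagger+64\gamma ZZ^\dagger$ with independent Gaussian $W$ and $Z$. A successful protocol gains $\Omega(dr)$ nats of information about $Z$. Outcomes on which $WW^\dagger$ has its usual weight carry only a fraction $\mathcal O(\gamma)$ of the Fisher information that is possible for one copy. By Theorem~\ref{thm:main}, the other outcomes have total weight $\mathcal O(\beta)$. See Appendix~\ref{app:lower}.
\end{proof}

\begin{theorem}[QST upper bound]\label{thm:upper}
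There is an absolute constant $a$ such that, for $1\le r\le d$, $0<\gamma\le1/2$ and $s\ge r\Lambda^a$, dynamic circuits of size $s$ perform $(r,\gamma)$-QST with success probability $9/10$ using
\[
T=\mathcal O\Big(\Lambda^5\,\frac{dr^2}{\gamma}\max\{1,r^2/s\}\Big).
\]
\end{theorem}

\begin{proof}[Proof sketch]
As in Refs.~\cite{chen,flammia}, we remove eigenspaces one scale at a time. To measure on the remaining subspace $K$, we scramble the copy and measure qubits until dimension $\widetilde{\mathcal O}(r)$ is left. The controller then intersects this subspace with $K$ and tests as many random vectors in the intersection as the size allows. See Appendix~\ref{app:upper}.
\end{proof}

Nonadaptive random Clifford measurements have size $\mathcal O(n^2)$ and give $T=\widetilde{\mathcal O}(dr^2/\gamma^2)$ \cite{guta}. Together with Theorems~\ref{thm:lower} and \ref{thm:upper} and reduction (i), this shows that the optimal sample complexity is
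\begin{equation}\label{eq:rate}
T=\widetilde\Theta\left(\frac{dr^2}{\gamma\,\min\{1,\ \gamma+B/r^2\}}\right)
\end{equation}
for $r\ge4$, $\gamma\le1/64$ and $B\ge r\,\mathrm{poly}(\Lambda)$. The same formula holds with the circuit size $s$ in place of $B$. In applying (i) we may assume $s\le d^2$ and $T\le\mathrm{poly}(d/\gamma)$, so that $\log(nsT)=\mathcal O(\Lambda)$.

\section{Discussion}
In both tasks, classical control reaches its full value at about $r^2$ bits per copy. When $r=\mathrm{poly}(n)$, dynamic circuits of size $\mathrm{poly}(\Lambda)$ therefore attain the adaptive QST rate up to logarithms. At full rank, feed-forward does not avoid an exponential cost. There, the $\mathcal O(d^3/\gamma^2)$ samples of the shallow protocol of Cho and Kim are optimal in fidelity, up to a constant, among all protocols with $B\le\max\{d,\gamma d^2/n^{10}\}$. By reduction (ii), free adaptive Clifford operations do not change this. With $t$ $\mathsf T$ gates per copy, $\Omega(dr^2/\gamma^2)$ samples are needed whenever $n+t\le r\sqrt\gamma/n^5$.

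Several questions remain. First, Theorem~\ref{thm:main} is informative only for $r\gg n^5$, and the correct power of $n$ is open. Second, we have not tried to make the classical processing in Theorem~\ref{thm:upper} efficient. Finally, our devices hold one copy at a time. It would be interesting to know whether collective measurements with $\mathrm{poly}(n)$ gates per copy can achieve the optimal collective rate.

\appendix
\section{Related work}\label{app:related}
\paragraph{Shallow nonadaptive measurements.}
Refs.~\cite{cho,zhao} show that logarithmic depth suffices for optimal single-copy QST in trace norm. They are the starting point for our question and provide the endpoint $B=0$ of the tradeoff. Du et al.~\cite{du} find depth thresholds for extracting Fisher information from pure states. Their model excludes adaptive operations within a copy, and they list mid-circuit measurements as a resource still to be understood.

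\paragraph{Adaptive tomography.}
The quadratic improvement in infidelity was demonstrated for a qubit in Ref.~\cite{mahler}. Struchalin et al.~\cite{struchalin} identified the role of measurement vectors orthogonal to the state. Chen et al.~\cite{chen} and Flammia and O'Donnell \cite{flammia} proved the rate $\widetilde{\mathcal O}(dr^2/\gamma)$ with unrestricted measurements. The successive removal of eigenspaces in Appendix~\ref{app:upper} is their idea. Our addition is a measurement that implements it within a given circuit size.

\paragraph{Lower bounds for restricted measurements.}
Haah et al.~\cite{haah} proved the nonadaptive fidelity bound up to a logarithm. The closest earlier approach to ours is that of Lowe and Nayak \cite{lowe}, who bound adaptive QST in trace norm by a union bound over a fixed set of measurements, such as those given by small circuits. That argument pays for the description of the whole measurement, whereas ours pays for one branch. Our passage from Fisher information to sample complexity uses the log-Sobolev comparison of Ref.~\cite{aras}, in the way that Keskin et al.~\cite{keskin} applied it to QST.

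\paragraph{Feed-forward.}
Besides the pure-state protocols of Refs.~\cite{walgate,zzj,gho}, Cao \cite{cao} shows that feed-forward implements every unitary in constant depth when ancillas are unrestricted. This is one reason to bound size and control information rather than depth.

\section{Martingale decomposition of an effect}\label{app:mart}
A device defines a finite tree of effects. The root has effect $I$. At a measurement node $u$, the effects of the children sum to $E_u$. At a control node, both children have effect $E_u$. We discard zero effects. By refining the last measurement, we may assume that all leaf effects have rank one.

In this appendix every measurement node has two children. Fix a strategy and a set $\mathcal A$ of leaves consistent with it, and let $\omega$ be the leaf reached on input $I/d$. For a node $u$, put
\[
\tau_u=\frac{E_u}{\Tr E_u},\qquad
\sigma_u=\frac{1}{\Tr E_u}\sum_{\omega'\in\mathcal A\text{ below }u}E_{\omega'} .
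\]
Both are martingales along the path to $\omega$, and $0\preceq\sigma_u\preceq\tau_u$. At the root, $\sigma_\varnothing\preceq I/d$ and $\Tr\sigma_\varnothing=p$. At a leaf, $\tau_\omega$ is pure and $\sigma_\omega=\mathbf 1\{\omega\in\mathcal A\}\tau_\omega$.

Let $u$ be a measurement node whose children $u0,u1$ have conditional probabilities $1-\pi,\pi$. For $x\in[0,1]$ define
\[
\tau=(1-x)\tau_{u0}+x\tau_{u1},\qquad \dot\tau=\tau_{u1}-\tau_{u0},
\]
and define $\sigma,\dot\sigma$ in the same way. We suppress the argument $(u,x)$. At $x=\pi$ we recover $\tau_u$ and $\sigma_u$. Every smooth $f$ satisfies
\[
(1-\pi)f(0)+\pi f(1)-f(\pi)=\int_0^1G_u(x)f''(x)\,dx,\qquad G_u(x)=\min\{(1-\pi)x,\pi(1-x)\}.
\]
Let $\mu_\omega$ be the measure on pairs $(u,x)$, with $u$ on the path to $\omega$, that has density $2G_u(x)$. Each node contributes mass at most $1/4$. Write $\av{f}=\E_\omega\int f\,d\mu_\omega$. Summing over the path gives, for smooth $\Phi$,
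\begin{equation}\label{eq:ito}
\E\,\Phi(\tau_\omega,\sigma_\omega)-\Phi(\tau_\varnothing,\sigma_\varnothing)=\tfrac12\av{\partial_x^2\Phi(\tau,\sigma)} .
\end{equation}

Fix $\eta\in(0,1]$, and define
\[
R=(\sigma+\eta)^{-1},\qquad U=\eta R\dot\sigma R^{1/2},\qquad Y_\omega=\int UU^\dagger\,d\mu_\omega .
\]
The first lemma shows that the matrices $Y_\omega$ average to the effect and are individually small.

\begin{lemma}\label{lem:Y}
We have
\begin{equation}\label{eq:meanY}
\Big(1-\frac{2}{\eta d}\Big)\sigma_\varnothing\preceq(1+\eta)\E Y_\omega\preceq\sigma_\varnothing,
\qquad
\E\exp\frac{\op{Y_\omega}}{4\eta}\le2d .
\end{equation}
\end{lemma}

\begin{proof}
Let $g(\sigma)=\eta\sigma(\sigma+\eta)^{-1}=\eta-\eta^2R$. Then $\frac12\partial_x^2g=-UU^\dagger$. At a leaf, $g(\sigma_\omega)=\frac{\eta}{1+\eta}\sigma_\omega$. Hence Eq.~\eqref{eq:ito} gives
\[
\E Y_\omega=g(\sigma_\varnothing)-\frac{\eta}{1+\eta}\sigma_\varnothing .
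\]
Since $\sigma_\varnothing\preceq I/d$, we have $(1-\frac1{\eta d})\sigma_\varnothing\preceq g(\sigma_\varnothing)\preceq\sigma_\varnothing$. This proves the first claim.

For the second, condition on a measurement node $u$ and let $v$ be its random child. The contribution of $u$ to $Y_\omega$ is $Y_u=g(\sigma_u)-\E g(\sigma_v)=\eta^2(\E R_v-R_u)$. Put $\xi_u=g(\sigma_v)-\E g(\sigma_v)$, so that $\op{\xi_u}\le\eta$. Because $\E\sigma_v=\sigma_u$,
\[
\E R_v-R_u=\E\big[(R_v-R_u)(\sigma_v+\eta)(R_v-R_u)\big]\succeq\eta\,\E(R_v-R_u)^2 .
\]
Therefore $\E\xi_u^2\preceq\E(g(\sigma_v)-g(\sigma_u))^2\preceq\eta Y_u$. With $\theta=1/(2\eta)$, we obtain
\[
\ln\E e^{\theta\xi_u}\preceq\ln(1+\theta^2\eta Y_u)\preceq\theta^2\eta Y_u .
\]
We now argue as in Ref.~\cite{freedman}. Lieb's theorem gives $\E\Tr e^{D+X}\le\Tr e^{D+\ln\E e^X}$ for a fixed Hermitian $D$ and a random Hermitian $X$. Thus $\Tr\exp\sum_u(\theta\xi_u-\theta^2\eta Y_u)$, summed along the path so far, is a supermartingale that starts at $d$. On a complete path,
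\[
\sum_u\xi_u=g(\sigma_\omega)-g(\sigma_\varnothing)+Y_\omega\succeq Y_\omega-\eta .
\]
Since $\theta-\theta^2\eta=1/(4\eta)$, we conclude that $\E\Tr e^{Y_\omega/(4\eta)}\le e^{1/2}d$.
\end{proof}

We next locate the columns of $U$. Let $V_\lambda$ be the span of the eigenvectors of $\tau$ with eigenvalue greater than $\lambda$. Let $P_\lambda$ project onto $V_\lambda+\dot\tau V_\lambda$. These projectors are nested and have rank at most $2/\lambda$. Put
\[
H=I+\sum_{i=0}^n2^iP^\perp_{2^{-i}} .
\]
We have $P_1=0$. On the range of $P_{2^{-i-1}}-P_{2^{-i}}$, which has dimension at most $2^{i+2}$, the operator $H$ is at least $2^i$. On the range of $P_{1/d}^\perp$ it is at least $d$. Hence
\begin{equation}\label{eq:H}
H\succeq I,\qquad\Tr H^{-1}\le4n+1 .
\end{equation}
Both $H(u,x)$ and $\mu_\omega$ are determined by the device. They do not depend on the strategy, on $\mathcal A$, or on $\eta$.

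\begin{lemma}\label{lem:H}
With $\bar p=p+d^{-2}$, we have $\av{\fr{H^{1/2}U}^2}\le Cn^4\bar p/\eta$.
\end{lemma}

\begin{proof}
For $\theta>0$ put $N_\theta=\dot\sigma-\dot\tau(\tau+\theta)^{-1}\sigma$. Direct differentiation gives
\begin{align*}
\partial_x^2\Tr\tau^2&=2\fr{\dot\tau}^2,\\
\partial_x^2\ln\det(1+\sigma/\eta)&=-\fr{R^{1/2}\dot\sigma R^{1/2}}^2,\\
\partial_x^2\Tr\big[\sigma(\tau+\theta)^{-1}\sigma\big]&=2\fr{(\tau+\theta)^{-1/2}N_\theta}^2 .
\end{align*}
The last identity is the differential form of the joint convexity in Ref.~\cite{lieb}. The three functions being differentiated are nonnegative. The first is at most $1$. The second is at most $p/\eta$ at the root. The third is at most $\mathbf 1\{\omega\in\mathcal A\}$ at a leaf. By Eq.~\eqref{eq:ito},
\begin{equation}\label{eq:energy}
\av{\fr{\dot\tau}^2}\le1,\qquad
\av{\fr{R^{1/2}\dot\sigma R^{1/2}}^2}\le\frac{2p}\eta,\qquad
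\av{\fr{(\tau+\theta)^{-1/2}N_\theta}^2}\le p .
\end{equation}

Fix $\lambda\in[1/d,1]$. We combine several values of $\theta$, as in Richardson extrapolation. Let $J=4n$ and $\theta_j=\lambda J^2/j^2\ge\lambda$ for $1\le j\le J$. Partial fractions give
\[
\psi(y):=\frac{y^{J-1}}{\prod_j(y+\theta_j)}=\sum_j\frac{a_j}{y+\theta_j},\qquad
a_j=\prod_{i\ne j}\frac{i^2}{i^2-j^2}.
\]
Here $|a_j|=2(J!)^2/((J-j)!\,(J+j)!)\le2$. Letting $y\to\infty$ shows that $\sum_ja_j=1$. Consequently
\begin{equation}\label{eq:split}
\dot\sigma=\dot\tau\,\psi(\tau)\,\sigma+\sum_ja_jN_{\theta_j}.
\end{equation}
The operator $P_\lambda^\perp\dot\tau$ vanishes on $V_\lambda$, and $\psi(y)\le2^{1-J}/\lambda\le\sqrt\lambda/d$ for $0\le y\le\lambda$. Thus
\[
\fr{P_\lambda^\perp\dot\tau\,\psi(\tau)\sigma}\le(\sqrt\lambda/d)\fr{\dot\tau}.
\]
Also $P_\lambda^\perp\tau P_\lambda^\perp\preceq\lambda$, so $\fr{P_\lambda^\perp N_{\theta_j}}\le\sqrt{2\theta_j}\,\fr{(\tau+\theta_j)^{-1/2}N_{\theta_j}}$. Equations~\eqref{eq:energy} and \eqref{eq:split} and Minkowski's inequality give
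\begin{equation}\label{eq:leak}
\av{\fr{P_\lambda^\perp\dot\sigma}^2}^{1/2}\le\frac{\sqrt\lambda}d+2J\sqrt{2\lambda p}\sum_{j=1}^J\frac1j\le C\sqrt{n^3\lambda\bar p}.
\end{equation}

Since $\eta R=I-\sigma R$, we have $U=\dot\sigma R^{1/2}-\sigma R\dot\sigma R^{1/2}$. From $\sigma\preceq\tau$ we get $\op{P_\lambda^\perp\sigma^{1/2}}\le\sqrt\lambda$. Also $\op{\sigma^{1/2}R^{1/2}}\le1$. Therefore
\[
\fr{P_\lambda^\perp U}\le\eta^{-1/2}\fr{P_\lambda^\perp\dot\sigma}+\sqrt\lambda\,\fr{R^{1/2}\dot\sigma R^{1/2}} .
\]
By Eqs.~\eqref{eq:energy} and \eqref{eq:leak}, $\av{\fr{P_\lambda^\perp U}^2}\le Cn^3\lambda\bar p/\eta$. Sum this over $\lambda=2^{-i}$ with weights $2^i$, and add $\av{\fr U^2}=\Tr\E Y_\omega\le p$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We use two standard Gaussian estimates.

\begin{fact}[Matrix deviation \cite{liaw}]\label{fact:dev}
Let $W$ be a Gaussian $d\times r$ matrix, let $H\succeq I$ be fixed, and let $y\ge1$. With probability at least $1-4e^{-y^2}$, all $v\in\mathbb C^d$ satisfy
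\[
\big|\|W^\dagger v\|-\|v\|\big|\le Cr^{-1/2}\big(\sqrt{\Tr H^{-1}}+y\big)\|H^{1/2}v\| .
\]
\end{fact}
This is the real deviation inequality for the ellipsoid $\|H^{1/2}v\|\le1$, which has radius at most $1$ and Gaussian width at most $\sqrt{2\Tr H^{-1}}$. We apply it to the two real Gaussian maps $v\mapsto\operatorname{Re}W^\dagger v$ and $v\mapsto\operatorname{Im}W^\dagger v$.

\begin{fact}[Gaussian isoperimetry \cite{ledoux}]\label{fact:iso}
If $\Pr(W\in\mathcal S)\ge1/2$, then the Frobenius distance $D$ from $W$ to $\mathcal S$ satisfies $\Pr(D>y)\le e^{-ry^2}$. In particular, $\E e^{rD^2/2}\le2$.
\end{fact}

If $B>d^2$, the theorem holds with $\beta=1$, so assume $B\le d^2$. Let $\tilde q=\Tr(\sigma_\varnothing WW^\dagger)=q\fr W^2/d$. We first construct $b=b(W)\ge1$, with $\E b\le B+2$, such that every strategy and set satisfy
\begin{equation}\label{eq:delta}
\big|\sqrt{\tilde q}-\sqrt p\,\big|\le C\Big(\delta\sqrt p+\frac{n^3\sqrt b}{\delta r}\Big)
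\qquad\text{whenever }\ \frac{4n^5}{r}\le\delta^2\le1 .
\end{equation}

\paragraph{Typical matrices for a path.}
Suppose for now that the tree is binary, with at most $2n(B+1)$ measurement nodes on each path. Then each $\mu_\omega$ has mass at most $d^3$. Call a matrix $W'$ \emph{regular} at $(u,x)$ if
\[
\big|\|W'^\dagger v\|-\|v\|\big|\le C_0\sqrt{n/r}\,\|H(u,x)^{1/2}v\|\quad\text{for all }v .
\]
By Eq.~\eqref{eq:H} and Fact~\ref{fact:dev}, we can choose $C_0$ so that $W$ is irregular at any given $(u,x)$ with probability at most $d^{-7}/4$. For each leaf $\omega$ of the full tree, define
\[
\mathcal S_\omega=\big\{W':\ \fr{W'}^2\le4d,\ \ \mu_\omega\{(u,x):W'\text{ is irregular}\}\le d^{-4}\big\}.
\]
This set is closed. Two applications of Markov's inequality give $\Pr(W\in\mathcal S_\omega)\ge1/2$. Let $W_\omega$ be a point of $\mathcal S_\omega$ nearest to $W$, and put $D_\omega=\fr{W-W_\omega}$.

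\paragraph{The cost of control.}
Summing over all leaves of the full tree, define
\[
\Xi(W)=\sum_\omega2^{-B}\,\frac{\Tr E_\omega}{d}\,e^{rD_\omega^2/2},\qquad b=B+1+\ln\Xi .
\]
The weights sum to one, since they describe uniformly random control bits. Hence $\Xi\ge1$, and $\E_W\Xi\le2$ by Fact~\ref{fact:iso}. Thus $b\ge1$ and $\E b\le B+2$.

Now fix $W$, a strategy and a set $\mathcal A$, and take $\eta=4n^5/(\delta^2r)\in[4/d,1]$. A leaf consistent with the strategy has probability $\Tr E_\omega/d$, so
\[
\E_\omega e^{rD_\omega^2/2}\le2^B\Xi\le e^b .
\]
A nonnegative variable $X$ with $\E e^X\le e^K$ has $\E X^2\le C(K+1)^2$. Apply this to $rD_\omega^2/2$ and, using Lemma~\ref{lem:Y}, to $\op{Y_\omega}/(4\eta)$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:control}
\av{\fr{(W-W_\omega)^\dagger U}^2}\le\E_\omega\big[D_\omega^2\op{Y_\omega}\big]\le\frac{Cn\eta b}{r}\le\frac{Cn^6b}{\delta^2r^2}.
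\end{equation}

\paragraph{Comparing the two probabilities.}
Where $W_\omega$ is regular, we apply the definition to each column of $U$ and obtain
\[
\big|\fr{W_\omega^\dagger U}-\fr U\big|\le C_0\sqrt{n/r}\,\fr{H^{1/2}U}.
\]
Elsewhere, the square of the left side is at most $4d\fr U^2\le8d/\eta\le2d^2$, and these points have measure at most $d^{-4}$. By Lemma~\ref{lem:H},
\begin{equation}\label{eq:typical}
\av{\big(\fr{W_\omega^\dagger U}-\fr U\big)^2}\le\frac{Cn^5\bar p}{r\eta}+\frac2{d^2}\le C(\delta^2p+d^{-2}).
\end{equation}
Put $p'=(1+\eta)\av{\fr U^2}$ and $q'=(1+\eta)\av{\fr{W^\dagger U}^2}$. By Eqs.~\eqref{eq:control} and \eqref{eq:typical} and Minkowski's inequality, $|\sqrt{q'}-\sqrt{p'}|$ is bounded by the right side of Eq.~\eqref{eq:delta}. By Eq.~\eqref{eq:meanY},
\[
(1-\epsilon)p\le p'\le p,\qquad(1-\epsilon)\tilde q\le q'\le\tilde q,\qquad\epsilon=\frac{2}{\eta d}\le\frac{\delta^2}2 .
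\]
Hence $|\sqrt{\tilde q}-\sqrt p|\le\epsilon\sqrt p+2|\sqrt{q'}-\sqrt{p'}|$. This proves Eq.~\eqref{eq:delta} for these trees.

\paragraph{Arbitrarily many outcomes.}
Consider a measurement node of a general device, with children $E_1,\dots,E_N$. The polytope $\{\alpha\in\mathbb R_{\ge0}^N:\sum_i\alpha_iE_i=E_u\}$ is compact and contains $(1,\dots,1)$. Each of its vertices has at most $d^2$ nonzero coordinates. Independently at every measurement node, choose a random vertex with mean $(1,\dots,1)$. Multiply each effect by the product of the chosen coefficients along its path.

The result is a random tree of effects, independent of $W$, whose mean is the original tree. Each measurement now has at most $d^2$ outcomes, so it can be split into at most $2n$ binary steps. Thus Eq.~\eqref{eq:delta} holds for each realization, with its own $b$. The original $p$ and $\tilde q$ are the means of those of the realizations. By Minkowski's inequality, Eq.~\eqref{eq:delta} holds for the original device, with $b$ replaced by its mean over the realizations.

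\paragraph{Optimization and normalization.}
Let $\beta_0=16n^{10}b/r^2$. If $\beta_0$ exceeds a small absolute constant, Eq.~\eqref{eq:main} is trivial with $\beta=C\beta_0$. Otherwise take $\delta=\min\{1,(\beta_0/p)^{1/4}\}$. This is admissible because $\delta^2\ge\sqrt{\beta_0}\ge4n^5/r$. We get
\[
\big|\sqrt{\tilde q}-\sqrt p\,\big|\le C\big((p\beta_0)^{1/4}+\sqrt{\beta_0}\big).
\]
For the set of all leaves, this says that $\big|\fr W/\sqrt d-1\big|\le C\beta_0^{1/4}\le1/2$. For a general set it follows that
\[
\big|\sqrt q-\sqrt{\tilde q}\,\big|\le C\beta_0^{1/4}\sqrt{\tilde q}\le C\beta_0^{1/4}\big(\sqrt p+\sqrt{\beta_0}\big).
\]
Adding these two bounds proves Eq.~\eqref{eq:main} with $\beta=C\beta_0$. \qed

\section{Proof of Theorem~\ref{thm:disc}}\label{app:disc}
\paragraph{Lower bound.}
By averaging, we may fix the seed. Fix also $W$, one device and a strategy. Let $L$ be the likelihood ratio of $\rho_W$ to $I/d$. For $0<y\le1$, Eq.~\eqref{eq:main} shows that each of the sets $\{\sqrt L\ge1+y\}$ and $\{\sqrt L\le1-y\}$ satisfies $y\sqrt p\le(p\beta)^{1/4}+\sqrt\beta$. Hence each has $p\le C\beta/y^4$. The set $\{L>4\}$ satisfies $\sqrt q/2\le(q\beta)^{1/4}+\sqrt\beta$, so it has $q\le C\beta$. For $\beta\le1$ we obtain
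\[
\E_{I/d}(\sqrt L-1)^2\le\int_0^12y\min\{1,C\beta/y^4\}\,dy+C\beta\le C\sqrt\beta .
\]
For $\beta>1$ the final bound is trivial.

Thus, whatever the earlier records, the two outcome distributions on copy $i$ have Bhattacharyya coefficient at least $1-C\sqrt{\beta_i}$, where $\beta_i$ belongs to the $i$th device. By induction, the coefficient of the two transcript distributions is at least $1-C\sum_i\sqrt{\beta_i}$. Their total variation distance, averaged over $W$, is therefore at most $C(Tn^5\sqrt{B+1}/r)^{1/2}$. Success probability $3/5$ requires this to be at least $1/5$, which proves (a).

\paragraph{Upper bound.}
Let $m=2h$. Measure the first $n-\log m$ qubits, with outcome $x$. Split the corresponding $m$ rows of $W$ into two $h\times r$ blocks $W_{x0}$ and $W_{x1}$. Let $X_x=W_{x0}W_{x1}^\dagger$ have polar decomposition $O_x|X_x|$. Then measure
\[
\begin{pmatrix}0&O_x\\O_x^\dagger&0\end{pmatrix},
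\]
which takes $\mathcal O(m^2)$ gates \cite{shende}. The outcome is $\pm1$. Its mean is $0$ under $I/d$, and it is $2f/\fr W^2$ under $\rho_W$, where $f=\sum_x\trn{X_x}$.

Wick's formula gives $\E\fr{X_x}^2=h^2/r$ and
\[
\E\Tr(X_xX_x^\dagger)^2=\frac{h^2(h+h^2/r)+h(h^2+h/r)}{r^2}\le\frac{4h^3}{r^2}.
\]
By H\"older's inequality, $\E\trn{X_x}\ge h^{3/2}/(2\sqrt r)$. Hence $\E f\ge(d/4)\sqrt{h/r}$. Since $\|\nabla f\|\le\fr W$, the Gaussian Poincar\'e inequality gives $\operatorname{Var}f\le d/(2r)$. With probability $1-\mathcal O(1/d)$ over $W$, the mean outcome under $\rho_W$ is therefore at least $c\sqrt{m/r}$. Averaging $\mathcal O(r/m)$ outcomes proves (b). \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $k=\min\{\lfloor r/2\rfloor,d/4\}$, so that $k\ge\max\{2,r/4\}$. Let $\gamma'=64\gamma\le1$. Draw independent Gaussian $d\times k$ matrices $W$ and $Z$, and set
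\[
\rho=\frac{WW^\dagger+\gamma'ZZ^\dagger}{\fr W^2+\gamma'\fr Z^2}.
\]
Fix a seed for which the success probability under this prior is at least $3/5$. Refine the leaf effects to rank one, and let $X$ be the transcript of all copies. The event $\Omega=\{d/2\le\fr W^2\le2d\}$ has probability at least $9/10$. For fixed $W\in\Omega$, let $I_W$ be the mutual information between $Z$ and $X$.

\paragraph{Information required.}
Fix $W\in\Omega$ and an output $\hat\rho$. Let $\mathcal Z$ be the set of $Z$ for which this output succeeds. If $\mathcal Z$ is nonempty, choose $Z_0\in\mathcal Z$ and call its state $\rho_0$. Let $Q$ project onto $\ker\rho_0$, which has dimension at least $d/2$. For $Z\in\mathcal Z$, the triangle inequality for $\sqrt{1-F}$ gives
\[
\Tr Q\rho\le1-F(\rho,\rho_0)\le4\gamma .
\]
Hence either $\fr Z^2>2d$, or $\fr{QZ}^2\le16\gamma d/\gamma'=d/4$. These two variables have means $d$ and at least $d/2$. Chi-square tail bounds give $\Pr(\mathcal Z)\le2e^{-cdk}$.

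Apply data processing to the indicator of success, comparing the joint law of $(Z,X)$ with the product of its marginals. This gives Fano's inequality in the form $I_W\ge cdk\Pr(\text{success}\mid W)-2\ln2$. Since success and $\Omega$ occur together with probability at least $1/2$,
\begin{equation}\label{eq:need}
\E[\mathbf 1_\Omega I_W]\ge cdk .
\end{equation}

\paragraph{Information available.}
For a leaf $\omega$ of one device, put
\[
w_\omega=\Tr E_\omega/d,\qquad L_\omega=\Tr(\tau_\omega WW^\dagger),\qquad\ell_\omega=\Tr(\tau_\omega ZZ^\dagger).
\]
Almost surely all $L_\omega$ are positive. Under a given strategy, the probability of $\omega$ is proportional to $w_\omega(L_\omega+\gamma'\ell_\omega)$. The score with respect to the real coordinates of $Z$ is $\nabla\ln(L_\omega+\gamma'\ell_\omega)$ minus its mean, and $\|\nabla\ell_\omega\|^2=4\ell_\omega$. For $W\in\Omega$, the trace of the Fisher information of one copy is therefore at most $8\gamma'\kappa$, where
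\[
\kappa=\max_{\text{strategies}}\ \sum_{\omega\text{ consistent}}w_\omega\frac{\gamma'\ell_\omega}{L_\omega+\gamma'\ell_\omega}\le1 .
\]
The conditional scores of different copies are orthogonal. Hence the Fisher information of $X$ has trace at most $8\gamma'\sum_i\kappa_i$, where $\kappa_i$ belongs to the $i$th device.

The real coordinates of $Z$ have variance $1/(2k)$, so the Gaussian log-Sobolev inequality \cite{ledoux} reads $\operatorname{Ent}f\le\frac1{4k}\E[\|\nabla f\|^2/f]$. Apply it to $f(Z)=\Pr(X=x\mid W,Z)$ and sum over $x$, as in Refs.~\cite{aras,keskin}. This gives $I_W\le(2\gamma'/k)\sum_i\E_Z\kappa_i$. With Eq.~\eqref{eq:need},
\begin{equation}\label{eq:T}
T\max_i\E[\mathbf 1_\Omega\kappa_i]\ge cdk^2/\gamma .
\end{equation}

\paragraph{General $B$.}
Fix $W\in\Omega$ and a strategy. Apply Theorem~\ref{thm:main}, with rank $k$, to the set $\{L_\omega<1/8\}$. It has $q\le p/4$, so $\sqrt p/2\le(p\beta)^{1/4}+\sqrt\beta$, and thus $p\le C\beta$. These leaves contribute at most $p$ to $\kappa$. The other leaves contribute at most $8\gamma'\sum_\omega w_\omega\ell_\omega=8\gamma'\fr Z^2/d$. Hence
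\[
\E[\mathbf 1_\Omega\kappa]\le C\min\{1,\ \gamma+n^{10}(B+1)/r^2\}.
\]
With Eq.~\eqref{eq:T}, this proves the first claim for $B\ge1$. The case $B=0$ follows from the second claim.

\paragraph{The case $B\le r$.}
For a fixed leaf, $kL_\omega$ and $k\ell_\omega$ are independent gamma variables of shape $k$. Chernoff's bound gives
\[
\Pr(\ell_\omega/L_\omega>y)\le\big(4y/(1+y)^2\big)^k\le(4/y)^k\qquad(y\ge1).
\]
Since $k\ge2$, integration gives $\E(\ell_\omega/L_\omega-64)_+\le64\cdot16^{-k}$. Next,
\[
\kappa\le64\gamma'+\gamma'\sum_{\text{all }\omega}w_\omega(\ell_\omega/L_\omega-64)_+ .
\]
The weights of all leaves sum to $2^B\le16^k$. Thus $\E\kappa\le128\gamma'$, and Eq.~\eqref{eq:T} gives $T\ge cdr^2/\gamma^2$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
We first record a standard consequence of unitary designs.

\begin{lemma}\label{lem:embed}
There is a random circuit $V$ of size $\mathrm{poly}(n)$ with the following property. Fix a subspace of dimension $z$, and a projector $\Pi$ of rank $m$ with $m\ge C(z+n)$ or $m=d$. With probability at least $1-d^{-4}$, all unit vectors $v$ in the subspace satisfy $0.9\le(d/m)\|\Pi Vv\|^2\le1.1$.
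\end{lemma}

\begin{proof}
The case $m=d$ is trivial. Let $X$ be the compression of $(d/m)V^\dagger\Pi V-I$ to the subspace. For Haar-random $V$, concentration of the beta distribution and a $1/4$-net give $\Pr(\op X>y)\le2\cdot9^{2z}e^{-cm\min\{y,y^2\}}$. For large enough $C$, it follows that $\E\Tr X^{2n}\le d\cdot200^{-2n}$.

The quantity $\Tr X^{2n}$ is a balanced polynomial of degree at most $2n$ in each of $V$ and $\bar V$, with coefficients of total size $d^{\mathcal O(n)}$. Random local circuits of size $\mathrm{poly}(n,t,\log(1/\epsilon))$ are $\epsilon$-approximate $t$-designs \cite{bhh}. Thus size $\mathrm{poly}(n)$ suffices to get $\E\Tr X^{2n}\le2d\cdot200^{-2n}$. Markov's inequality finishes the proof.
\end{proof}

For a subspace $K$, let $\rho_K$ denote the compression of $\rho$ to $K$, without normalization.

\begin{lemma}\label{lem:kernel}
Let $\rho$ have rank at most $r$, and let $K$ be a known subspace of codimension $r'$. Let $m\le d$ be a power of two with $m\ge C(r'+2r+n)$ or $m=d$. Let $h\in\{1,\dots,m\}$ and $\alpha,\zeta\in(0,1)$. Dynamic circuits of size $\mathrm{poly}(n)+\mathcal O(hm)$, applied to $\mathcal O\big(\frac{dm}{h\alpha}\log\frac d\zeta\big)$ copies, give a matrix $\hat X\succeq0$ on $K$ of rank at most $r$ such that, with probability at least $1-\zeta$,
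\[
\op{\hat X-\rho_K}\le\sqrt{\alpha\Tr\rho_K}+\alpha .
\]
\end{lemma}

\begin{proof}
We may assume $K\ne0$. Apply a fresh $V$ and measure the first $n-\log m$ qubits. The outcome $x$ selects $S=V^\dagger(|x\rangle\otimes\mathbb C^m)$, with projector $P_S$. Let $P$ project onto $S\cap K$, let $m'\ge1$ be its rank, and put $h'=\min\{h,m'\}$.

The controller chooses $h'$ Haar-random orthonormal vectors in $S\cap K$, and the circuit tests their images under $V$ in turn. One test undoes the preparation of the vector, checks for the all-zero string using an ancilla, and redoes the preparation. It takes $\mathcal O(m)$ gates \cite{shende}. If the test for $v$ succeeds, set
\[
Y=\frac dm\,\frac{m'}{h'}\big((m'+1)vv^\dagger-P\big).
\]
If no test succeeds, set $Y=0$.

Let $D=dm/h$. Since $m'/h'\le m/h$, we have $\op Y\le D$. The second moment of a Haar vector gives, with $x$ uniform in the expectations on the right,
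\begin{align*}
\E Y&=\mathcal M(\rho_K),\qquad\text{where }\ \mathcal M(X)=(d/m)^2\,\E_{V,x}[PXP],\\
\E Y^2&=(d/m)^3\,\E_{V,x}\Big[\frac{m'}{h'}\big((m'-1)P\rho P+m'\Tr(P\rho)P\big)\Big]\\
&\preceq\frac{2d^3}{mh}\,\E_{V,x}\big[\Tr(P_S\rho_K)P_S\big]\preceq4D\Tr\rho_K .
\end{align*}
The last step uses $\E[\|P_Su\|^2\|P_Sv\|^2]\le2(m/d)^2$ for unit vectors $u,v$, which follows from Lemma~\ref{lem:embed}. By the matrix Bernstein inequality \cite{bernstein}, the average $\bar Y$ over the stated number of copies satisfies
\begin{equation}\label{eq:bern}
\op{\bar Y-\mathcal M(\rho_K)}\le\tfrac14\big(\sqrt{\alpha\Tr\rho_K}+\alpha\big)
\end{equation}
with probability at least $1-\zeta$.

It remains to invert $\mathcal M$ on matrices of low rank. Let $X$ be Hermitian on $K$, with support $\mathcal X$ of dimension at most $2r$. The space $S\cap K$ is the orthogonal complement of $P_SK^\perp$ in $S$, so
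\[
\|Pv\|^2=\min_{w\in K^\perp}\|P_S(v+w)\|^2 .
\]
Apply Lemma~\ref{lem:embed} to $\mathcal X\oplus K^\perp$. Except with probability $d^{-4}$, the compression of $(d/m)P$ to $\mathcal X$ is within $0.1$ of the identity. The compression of $\mathcal M(X)$ to $\mathcal X$ therefore differs from $X$ by at most $(0.21+2d^{-2})\op X$. Hence $\op{\mathcal M(X)}\ge\op X/2$.

Let $\hat X$ minimize $\op{\mathcal M(\hat X)-\bar Y}$ over positive semidefinite matrices on $K$ of rank at most $r$. Then $\op{\hat X-\rho_K}\le4\op{\bar Y-\mathcal M(\rho_K)}$, and Eq.~\eqref{eq:bern} completes the proof.
\end{proof}

\paragraph{The protocol.}
Put $\alpha=c_1\gamma/(r^2\Lambda)$, with $c_1$ a small constant. Let $\lambda_j=2^{-j}$ and $\epsilon_j=2\sqrt{\alpha r\lambda_j}$. Let $J$ be the largest integer with $\lambda_J\ge256\alpha r$. Then $J=\mathcal O(\Lambda)$, and $\epsilon_j\le\lambda_j/8$ for $j\le J$.

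Start with $K_0=\mathbb C^d$. At stage $j=0,\dots,J$, apply Lemma~\ref{lem:kernel} to $K_j$ with $\zeta=1/(10(J+1))$, and call the result $\hat X_j$. For $j<J$, let $A_j$ be the span of the eigenvectors of $\hat X_j$ with eigenvalue above $\lambda_j/4$, and let $K_{j+1}$ be its orthogonal complement in $K_j$. Put $A_J=K_J$. Output any state $\hat\rho$ of rank at most $r$ with
\[
\op{\hat\rho_{K_j}-\hat X_j}\le\epsilon_j\qquad(0\le j\le J),
\]
or an arbitrary state if there is none.

With probability at least $9/10$, all stages succeed. Assume this. We claim that $\op{\rho_{K_j}}\le\lambda_j$, which is clear for $j=0$. If it holds at stage $j$, then $\Tr\rho_{K_j}\le r\lambda_j$, so $\op{\hat X_j-\rho_{K_j}}\le\epsilon_j$. It follows that $\op{\rho_{K_{j+1}}}\le\lambda_j/4+\epsilon_j\le\lambda_{j+1}$. This proves the claim, and it shows that $\rho$ itself satisfies the output constraints.

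\paragraph{Fidelity.}
Let $w=\sum_jw_j$ be a unit vector with $w_j\in A_j$. Put
\[
y=w^\dagger\rho w,\qquad\hat y=w^\dagger\hat\rho w,\qquad\Sigma=\sum_j\lambda_j\|w_j\|^2,\qquad\nu=\alpha r(J+1).
\]
By Cauchy--Schwarz, $\sum_j\epsilon_j\|w_j\|\le2\sqrt{\nu\Sigma}$. Expand each quadratic form into its diagonal terms and the cross terms between $w_j$ and $\sum_{i>j}w_i\in K_{j+1}$. The compression of $\hat\rho-\rho$ to $K_j$ has norm at most $2\epsilon_j$, so
\[
|y-\hat y|\le6\sum_j\epsilon_j\|w_j\|\le12\sqrt{\nu\Sigma}.
\]
For $j<J$, the compression of $\rho$ to $A_j$ is at least $\lambda_j/8$. Its block between $A_j$ and $K_{j+1}$ has norm at most $\epsilon_j$, because that block of $\hat X_j$ vanishes. Hence
\[
y\ge(\Sigma-\lambda_J)/8-4\sqrt{\nu\Sigma}.
\]
Since $\lambda_J<512\nu$, this gives $\Sigma\le C(y+\nu)$. Therefore
\[
\big(\sqrt y-\sqrt{\hat y}\big)^2\le\min\big\{|y-\hat y|,\ |y-\hat y|^2/y\big\}\le C\nu .
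\]
Sum this over a basis of $\operatorname{supp}(\rho+\hat\rho)$ that attains the fidelity. It has at most $2r$ vectors, so
\[
1-F(\rho,\hat\rho)\le2\big(1-\sqrt{F(\rho,\hat\rho)}\big)\le C\alpha r^2(J+1)\le\gamma
\]
for small enough $c_1$.

\paragraph{Resources.}
Each $K_j$ has codimension at most $rJ$, so one value $m=\mathcal O(r\Lambda)$ serves all stages. Take $h=\min\{m,\lfloor cs/m\rfloor\}$. If $s\ge r\Lambda^a$ with $a$ large enough, then $h\ge1$ and every circuit has size at most $s$. Moreover, $m/h=\mathcal O(\max\{1,r^2\Lambda^2/s\})$. The total number of copies is
\[
\mathcal O\Big((J+1)\,\frac{dm}{h\alpha}\,\Lambda\Big)=\mathcal O\Big(\Lambda^5\,\frac{dr^2}\gamma\max\{1,r^2/s\}\Big),
\]
as claimed. \qed

\end{document}
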